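# Undecidability Results for One Quadratic Word Equation and One Avoided Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove three undecidability results for single word equations and single patterns.

First, over every finite alphabet with at least two letters, the validity problem for ∀∃ sentences is undecidable for one *quadratic* equation, that is, one in which no variable occurs more than twice. The equation is $uX0^6=\beta$. The variable $X$ is universal, $\beta$ is a fixed, explicit term with nine existential variables, and the constant word $u$ is the only input. Consequently, inclusion of pattern languages is undecidable with one variable on the left and nine on the right.

Second, for every such alphabet there is a fixed constant-free pattern $p$ with nine variables for which it is undecidable whether a given word extends to an infinite word avoiding $p$. Every effectively closed set is computably homeomorphic to such a set of extensions.

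Third, over nonempty binary words, validity is undecidable for one equation without constants that has three universal variables and a fixed right-hand side with thirteen existential variables. The terms in the last two results are not quadratic.

## 1 Introduction

Satisfiability of word equations is decidable [17], but validity of positive ∀∃ sentences over word equations is not [19, 7]. Ganesh, Minnes, Solar-Lezama and Rinard [11] ask where the boundary for decidability lies. They state that undecidability persists when every variable occurs at most twice.

Their sentences are AND-OR combinations of equations which list the ways in which a string can fail to encode a computation. The size of this list depends on the simulated machine. The standard reduction to one equation [14] repeats variables many times. The known reductions that produce one equation directly, namely those for inclusion of pattern languages, use more than 2,500 variables even for a fixed machine [2]. We show that neither Boolean structure nor a long list of cases has to be part of the equation.

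**Problem Statement:** We consider three questions. Is ∀∃ validity decidable for a single quadratic equation? For a fixed constant-free pattern, can one decide whether a word extends to an infinite word that avoids the pattern, as one can for integer powers [4, 5]? Is ∀∃ validity decidable for a single equation with no constants and a small, fixed number of variables?

### Summary of Contributions

1. Let $S=01^50$. It is undecidable, given a word $u$, whether for every $X$ there are $Z_1,Z_2,Z_3,C_0,C_1,C_2,C_3,W,Y$ with
$$
uX0^6=Z_1\,1^60^6\,C_0SC_1SC_2SC_3S\;Z_2\;W\,11001110\,C_0YC_1WC_2\,111\,YC_3\;Z_3. \tag{1}
$$
This holds over every finite alphabet containing $0$ and $1$, whether or not variables may be empty. (Section 3)

2. For every such alphabet, one fixed constant-free pattern with nine variables has an undecidable extension problem. Some word has exactly one infinite extension avoiding the pattern. Another has such extensions, but no computable one. (Section 4)

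3. Over nonempty binary words, validity of $\forall^3\exists^{13}$ sentences consisting of one constant-free equation is undecidable, even with a fixed right-hand side. (Section 5)

Section 2 fixes notation. Section 6 compares the results with earlier work and says what they leave open.

## 2 Preliminaries

### 2.1 Syntax

We fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A *term*, or *pattern*, is a finite word over $\Sigma$ and a disjoint set of variables. It is *constant-free* if it contains no letter of $\Sigma$. An equation between two terms is *quadratic* if each variable occurs at most twice in the two sides together.

### 2.2 Semantics and Definitions

An *instance* of a pattern is obtained by replacing each variable consistently by a word over $\Sigma$. The instance is *nonerasing* if all these words are nonempty. When an instance is fixed, we use the same symbol for a variable and its value.

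The *erasing language* of a pattern is the set of all its instances. Its *nonerasing language* is the set of its nonerasing instances. A finite or infinite word *contains* its factors. It *avoids* a pattern if it contains no nonerasing instance of it. Infinite words are infinite to the right.

An *$N$-th power* is a word $z^N$ with $z$ nonempty. A *block* of a word is a maximal run of equal letters. The Thue–Morse word $\theta_0\theta_1\cdots$ is defined by $\theta_0=0$, $\theta_{2i}=\theta_i$ and $\theta_{2i+1}=1-\theta_i$. It contains no cube [16].

Let $A_e$ be the $e$-th recursively enumerable set of binary words. Let $K_e\subseteq\{0,1\}^\omega$ be the set of sequences with no prefix in $A_e$. The sets $K_e$ are the *effectively closed* sets. The problems "$A_e=\emptyset$" and "$K_e\ne\emptyset$" are both $\Pi^0_1$-complete, and some nonempty $K_e$ has no computable element [13].

### 2.3 Examples

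**Example 1.** The sentence $\forall X\,\exists Z_1,Z_2\ (0X1=Z_1\,01\,Z_2)$ is valid over $\{0,1\}$. It is false over $\{0,1,2\}$, as $X=2$ shows. Its validity rests on a case distinction over the letters of the alphabet, and so does that of our sentences.

**Example 2.** The word $010$ avoids the pattern $YY$. Over $\{0,1\}$ it has no proper extension that does so.

## 3 The Undecidability Theorem

### 3.1 Proof Idea

As in earlier proofs, the equation should hold exactly when $X$ contains an error. We store the list of possible errors in the constant word $u$, as a table. One part of the pattern selects an entry of the table, and another part finds the corresponding error.

This requires all errors to have the same shape. The difficulty lies in comparing a configuration with the *next* one. The pattern must skip from a position in the first configuration to the start of the second, and an unconstrained variable could skip any number of configurations. We use a queue machine, in which the skipped piece is also a suffix of the *previous* configuration. A second occurrence of the skipping variable then prevents it from reaching too far.

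For $m\ge6$, define the constant words
$$L=1^m0^m,\qquad S=01^50,\qquad \sigma=1100111$$
and the patterns
$$H=L\,C_0\,S\,C_1\,S\,C_2\,S\,C_3\,S,\qquad B=W\,\sigma0\,C_0\,Y\,C_1\,W\,C_2\,111\,Y\,C_3 .$$
The right-hand side of (1) is $\beta=Z_1HZ_2BZ_3$ with $m=6$. The lemmas of this section hold for every $m\ge6$.

### 3.2 Recalling Queue Machines

A *queue system* consists of a finite alphabet $\Gamma$ and a relation $\delta\subseteq\Gamma\times\Gamma\times\Gamma^2$. Its configurations, called *rows*, are nonempty words over $\Gamma$. Suppose that the row $gw$ has first letter $g$ and last letter $g'$, and that $(g,g',d)\in\delta$. Then $wd$ is a *successor* of $gw$. Thus a step deletes one letter and appends two. A row with no successor is *dead*.

A *run* is a finite or infinite sequence $w_0,w_1,\dots$ of successive rows. Its *trace* is $w_0$ followed by all the appended pairs, in order. The row $w_t$ is the factor of the trace that has length $|w_0|+t$ and starts at position $t$.

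**Lemma 1.** There are a fixed queue system and an algorithm that computes from $e$ a row $w_0$ with the following properties.

- (a) $|w_0|\ge4$, and $w_0$ has exactly one successor $w_1$.
- (b) No trace of a run from $w_0$ contains a cube.
- (c) There is a bijection between the infinite runs from $w_0$ and $K_e$ that is computable in both directions.
- (d) Some run from $w_0$ reaches a dead row if and only if $A_e\neq\emptyset$.

*Proof.* Consider the following nondeterministic Turing machine with input $e$. At stage $k$ it guesses a bit $x_k$ and performs $k$ steps of the enumeration of $A_e$. It stops if it has enumerated a prefix of $x_1\cdots x_k$. Its infinite computations correspond to the elements of $K_e$. Some computation stops exactly when $A_e\ne\emptyset$.

By the standard simulation (see [22]), we may replace this machine by a finite control with one queue. The queue holds the tape and is rotated once for each simulated step. We may assume that a move removes one symbol and appends at most two, that the queue is never empty, and that the control branches only where the Turing machine does.

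Let $\Gamma$ consist of triples (bit, control state, symbol), where the symbol is a queue symbol or a dummy. A step reads the control state from the last letter of the row and the symbol from the first letter.

- If the symbol is a dummy, the step appends two dummies and keeps the state.
- Otherwise it performs a move of the queue machine and pads the appended word to length two with dummies.

Both appended letters carry the new state. If the deleted letter has bit $x$, the appended letters have bits $x$ and $1-x$.

Let the symbols of $w_0$ be four dummies followed by the initial queue, and let all its letters carry the initial state. This gives (a). Every queue symbol reaches the front after finitely many steps unless the machine stops first. This gives (c) and (d).

Finally, let $n=|w_0|$ and give $w_0$ the bits $\theta_n\cdots\theta_{2n-1}$. The bits of any trace are then $\theta_n\theta_{n+1}\cdots$, which gives (b). ∎

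### 3.3 Computation Histories as Strings

Choose distinct *codewords* for the letters of $\Gamma$. They all have the same length $\ell$, and each is a product of the words $0100$ and $0010$. A nonempty product of codewords begins and ends with $0$, and it contains neither $11$ nor $0^5$. A *pair* is a product of two codewords. For a codeword $a$ we write $a=0\bar a$.

Given a run from $w_0$, let $R_t$ be the code of $w_t$. For $t\ge1$ we have factorizations
$$
R_{t-1}=a'aM,\qquad R_t=aMb,\qquad R_{t+1}=Mbb', \tag{2}
$$
the last one provided that the run continues. Here $a'$ and $a$ are codewords, $b$ and $b'$ are pairs, and $M$ is a product of at least two codewords.

**Definition of History:** The history of an infinite run is the infinite word
$$11\,R_0\,\sigma\,R_1\,\sigma\,R_2\,\sigma\cdots .$$
The history of a run that ends in a dead row $w_k$ is the finite word
$$11\,R_0\,\sigma\cdots\sigma\,R_k\,\sigma\,M\,0^6,\qquad\text{where } R_k=aMb \text{ as in (2)}.$$

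We call the displayed copies of $\sigma$ *separators*. A history does not contain $1111$, and every occurrence of $111$ in it is the end of a separator. An infinite history does not contain $0^5$. By Lemma 1(a), all histories begin with
$$\tau=11\,R_0\,\sigma\,R_1\,\sigma\,0 .$$

### 3.4 The Table of Errors

Let $a$ be a codeword and $b$ a pair. Let $\mathrm{Next}(a,b)$ be the set of words $0\,b\,b'\,\sigma\,0$ such that $\delta$ allows the pair $b'$ to be appended to a row whose code begins with $a$ and ends with $b$. All these words have the same length.

A *deviation* for $(a,b)$ is a word $f=f'y$, with $y\in\Sigma$, such that

- $f'$ is empty or is a proper prefix of a word in $\mathrm{Next}(a,b)$, and
- $f$ is not a prefix of any word in $\mathrm{Next}(a,b)$.

Every infinite word begins with a word of $\mathrm{Next}(a,b)$ or with a deviation. No word begins with both.

**Definition of Entry:** An *entry* is a quadruple $(c_0,c_1,c_2,c_3)$ of one of the following kinds, where $a$ is any codeword and $b$ is any pair.

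| Kind | Entry | Condition |
|---|---|---|
| copy | $(\bar a,\ x,\ b1100,\ y)$ | $x\in\{0,1\}$ and $y\in\Sigma\setminus\{x\}$ |
| step | $(\bar a,\ 0b11,\ 0,\ f)$ | $f$ is a deviation for $(a,b)$, and $\mathrm{Next}(a,b)\ne\emptyset$ |
| stop | $(\bar a,\ 0b11,\ 0,\ f)$ | $f$ is a deviation for $(a,b)$, and $\mathrm{Next}(a,b)=\emptyset$ |

There are finitely many entries, and their four *fields* are nonempty. The *record* of an entry is the word $Lc_0Sc_1Sc_2Sc_3S$.

Let $T$ be the concatenation of the records of all copy and step entries, in any fixed order. Let $T^+$ be the concatenation of the records of all entries. These two tables do not depend on $e$.

**Definition of Correct Word:** A word is *correct* if it is $0T\gamma$ for a finite history $\gamma$, or $0T^+\gamma$ for an infinite history $\gamma$.

**Lemma 2.** In a correct word:

- (a) every occurrence of $\sigma0$ begins at a separator of the history;
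- (b) every instance of $H$ in which no $C_i$ contains $1111$ is one of the records of the table, and its $C_i$ are the fields of that record.

*Proof.* In the table, every field is preceded and followed by $0$, and no field contains $1^5$.

(a) The factor $111$ of $\sigma0=11001110$ is a block that is preceded by $1100$ and followed by $0$. A block $111$ in the table can lie only in a deviation of the form $0bb'111$, or of the form $0bb'\sigma y$ with $y\notin\{0,1\}$. In the first case it is preceded by $0100$ or $0010$. In the second case it is not followed by $0$. So the block lies in the history, where it ends a separator.

(b) The blocks of at least five ones are exactly those in the displayed copies of $L$ and $S$. They have lengths $m\ge6$ and $5$, respectively. Hence the $L$ and the four $S$'s of the instance coincide with displayed copies. No other displayed copy lies between them, because no $C_i$ contains $1111$. ∎

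### 3.5 Errors and Correct Words

We first show that every error is found.

**Lemma 3.** Let $\gamma$ be an infinite word over $\Sigma$ that begins with $\tau$ and is not a history. Then $\gamma$ has a prefix $\gamma'$ with the following properties.

- (a) $\gamma'$ ends with a nonerasing instance of $B$ in which $(C_0,C_1,C_2,C_3)$ is an entry. At least three letters of $\gamma'$ precede this instance.
- (b) The entry is a stop entry only if some run from $w_0$ reaches a dead row.
- (c) The word $\gamma'$ without its last letter does not contain $0^5$.

*Proof.* Consider the runs $w_0,\dots,w_t$ such that $\gamma$ begins with $11R_0\sigma\cdots\sigma R_t\sigma0$. Their rows are determined by $\gamma$, so these runs extend one another. Since $\gamma$ is not a history, there is a longest one, and it has $t\ge1$.

Write $\gamma=11R_0\sigma\cdots\sigma R_t\sigma\gamma_1$. Factor $R_{t-1}$ and $R_t$ as in (2), and write $M=M^-0$. Both $M^-$ and $\gamma_1$ begin with $0$.

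*Case 1: $M^-$ is not a prefix of $\gamma_1$.* Let $Y$ be their longest common prefix. Then $M=YxW$ and $\gamma_1$ begins with $Yy$, where $x\ne y$ are letters and $Y,W$ are nonempty. The word $R_{t-1}$ ends with $W$. Reading from that occurrence of $W$, we find
$$W\cdot\sigma0\cdot\bar a\cdot Y\cdot x\cdot W\cdot b1100\cdot111\cdot Y\cdot y .$$
This is an instance of $B$ for a copy entry.

*Case 2: $\gamma_1=M^-\gamma_2$.* By the choice of $t$, the word $\gamma_2$ has no prefix in $\mathrm{Next}(a,b)$. So it begins with a deviation $f$. Reading from the last letter of $R_{t-1}$, we find
$$0\cdot\sigma0\cdot\bar a\cdot M^-\cdot0b11\cdot0\cdot0\cdot111\cdot M^-\cdot f .$$
This is an instance of $B$ with $W=0$ and $Y=M^-$. Its entry is a stop entry if $w_t$ is dead, and a step entry otherwise.

In both cases, let $\gamma'$ end where the instance ends. The instance starts after the prefix $a'a$ of $R_{t-1}$, so (a) and (b) hold. Without its last letter, $\gamma'$ is a prefix of a word $11R_0\sigma\cdots\sigma R_t\sigma R\sigma0$ in which $R$ is a product of codewords. This gives (c). ∎

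Next we show that no error is reported in a correct word, even if variables may be empty.

**Lemma 4.** A correct word contains no instance of $HZB$, where $Z$ is a new variable.

*Proof.* Suppose that it contains one. By Lemma 2(a), the word $\sigma$ in $B$ is the separator after some $R_{t-1}$, with $t\ge1$. The rest of $B$ therefore lies in the history. In particular, no $C_i$ contains $1111$. By Lemma 2(b), $(C_0,C_1,C_2,C_3)$ is an entry of the table.

The constant $111$ that precedes the second $Y$ ends a later separator, say the one after $R_j$, with $j\ge t$. Write $R_t=aMb$ as in (2). Since $|C_0|=\ell-1$, we have $C_0=\bar a$.

*The word $Y$ does not contain $11$.* Its first occurrence starts just after the prefix $a$ of $R_t$. From there, the next $11$ is at distance $|R_t|-\ell$. Its second occurrence starts just after the separator that follows $R_j$. From there, the next $11$ is at the greater distance $|R_{j+1}|$, or there is none. If $Y$ contained $11$, both distances would exist and be equal.

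*Case 1: a copy entry $(\bar a,x,\hat b1100,y)$.* The first occurrence of $W$ ends at the end of $R_{t-1}$. The second ends $2\ell$ letters before the end of $R_j$.

Suppose that $W$ contains $11$. The part of $W$ after its last $11$ then equals $R_{t-1}$. It also equals $R_j$ without its last two codewords. Comparing lengths gives $j=t+1$. So $w_{t-1}$ occurs in the trace at positions $t-1$ and $t+1$. The trace then has a factor of period two and length $|w_{t-1}|+2\ge6$, contrary to Lemma 1(b).

Thus neither $Y$ nor $W$ contains $11$. Since $\sigma$ contains two disjoint occurrences of $11$, the word $YxW$ does not contain $\sigma$. This word extends from the end of $a$ in $R_t$ to the start of the last pair of $R_j$. Hence $j=t$ and $YxW=M$.

In every history, the separator after $R_t$ is followed by $M$. So the second $Y$ is followed by $x$. But it is followed by $C_3=y\ne x$, a contradiction.

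*Case 2: a step or stop entry $(\bar a,0\hat b11,0,f)$.* The word $Y0\hat b$ does not contain $11$, and it ends with $0$. So the $11$ in $C_1$ is the first $11$ after $a$, which is the start of the separator after $R_t$. It follows that $\hat b=b$ and $M=Y0$.

If $j>t$, the second occurrence of $W$ ends with the prefix $110$ of the separator after $R_j$. This is impossible, because the first occurrence ends at the end of $R_{t-1}$, and $R_{t-1}$ does not contain $11$. Hence $j=t$.

If the run continues after $w_t$, then by (2) the second $Y$ is followed by a word of $\mathrm{Next}(a,b)$. It cannot then be followed by the deviation $f$. Otherwise the history is finite and $w_t$ is dead. The entry is then a stop entry, but the table $T$ has none. ∎

### 3.6 The Undecidability Theorem

**Theorem 1.** Let $\Sigma\supseteq\{0,1\}$ be finite, and let $\beta$ be the right-hand side of (1). The set of words $u\in\Sigma^*$ for which
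$$\forall X\ \exists Z_1,Z_2,Z_3,C_0,C_1,C_2,C_3,W,Y\quad uX0^6=\beta$$
is valid is $\Pi^0_1$-complete, and hence undecidable. This holds both when the variables range over $\Sigma^*$ and when they range over $\Sigma^+$.

*Proof.* For a given $X$ there are finitely many candidate values for the other variables. So the set is in $\Pi^0_1$.

Given $e$, take $m=6$ and $u=0T\tau$. We show that the sentence is valid exactly when $A_e=\emptyset$.

Suppose that $A_e=\emptyset$, and let $X$ be any word. The infinite word $\tau X0^\omega$ is not a history, so Lemma 3 applies. By Lemma 3(c), the resulting instance of $B$ lies in $\tau X0^5$. By Lemmas 3(b) and 1(d), the record of its entry occurs in $T$. Match $H$ with this record, and let $Z_1,Z_2,Z_3$ be the three remaining parts of $uX0^6$. All nine values are nonempty.

Suppose that $A_e\ne\emptyset$. Then there is a finite history, and it has the form $\tau X0^6$ with $X$ nonempty. The word $uX0^6$ is correct. By Lemma 4, it is not an instance of $\beta$. ∎

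**Corollary 1.** Over every finite alphabet with at least two letters, inclusion is undecidable for erasing and for nonerasing pattern languages. This holds even when the left pattern has a single variable occurrence and the right pattern is fixed, has nine variables, and uses each at most twice.

The bound of two occurrences in the corollary is optimal. If no variable is repeated, both languages are regular and inclusion is decidable.

## 4 Avoiding One Constant-Free Pattern

### 4.1 Proof Idea

We replace the constants $1$ and $0$ by variables $P$ and $Q$. The word $L$ becomes $P^mQ^m$. The Thue–Morse bits keep high powers out of every history. So, for large $m$, the pattern $P^mQ^m$ can match only $L$, and this restores the constants.

### 4.2 Powers in Correct Words

**Lemma 5.** No history contains an $N$-th power, where $N=5\ell+14$.

*Proof.* Suppose that a history contains $z^N$. Delete the final $0^6$ if the history is finite. What remains contains $z^{N-6}$.

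Suppose first that this power contains $111$. Then $|z|\ge2$, and by periodicity $111$ occurs at positions $i$, $i+|z|$ and $i+2|z|$ of the power for some $i<|z|$. The distance to the next occurrence of $111$ is therefore the same from $i$ as from $i+|z|$. But the distances between consecutive occurrences are the numbers $|R_t|+7$, which are all different.

So the power does not contain $111$. It is then a factor of $11\,R\,110011$, where $R$ is the code of a factor of the trace. After removing eight copies of $z$, we find $z^{5\ell}$ inside $R$. This word has period $\ell|z|$ and covers at least $5|z|-2\ge3|z|$ consecutive whole codewords. So the trace contains a cube, contrary to Lemma 1(b). ∎

Section 5 needs one more word, which we define now so that one choice of $m$ serves both sections. Let $h$ send $C_0$ to $1111$ and every other variable to $0$, and put
$$\eta=h(H)\,01\,h(B)=L\,1111\,S0S0S0S\cdot01\cdot0\,\sigma0\,1111\,0000\,111\,00 .$$
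The numbers of blocks in $0T^+$ and in $0\eta T$ do not depend on $m$. Let $c$ be the larger of the two. From now on, fix $m=N+c$.

**Lemma 6.** Let $\gamma$ be a history. If $0T^+\gamma$ or $0\eta T\gamma$ contains $P^mQ^m$ with $P$ and $Q$ nonempty, then $P=1$ and $Q=0$.

*Proof.* Let $z^m$ be a factor of the word. If $z$ contains two different letters, then each copy of $z$ contains a boundary between blocks. At most $c$ copies can then begin before $\gamma$. So $\gamma$ contains $z^N$, contrary to Lemma 5. Hence each of $P^m$ and $Q^m$ lies within one block.

The only blocks of length at least $m$ come from the copies of $L$. Each copy gives a block of $m$ ones followed by a block of $m$ or $m+1$ zeros, and the next block has length at most four. No block has length $2m$ or more. So $P$ and $Q$ are different letters, and their two blocks are adjacent. This forces $P=1$ and $Q=0$. ∎

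### 4.3 The Extension Theorem

Let $p$ be obtained from $HZB$ by replacing $1$ by $P$ and $0$ by $Q$. It is constant-free, and its variables are $P,Q,Z,W,Y,C_0,C_1,C_2,C_3$. For a word $u$, let $\mathrm{Ext}(u)$ be the set of infinite words over $\Sigma$ that begin with $u$ and avoid $p$.

**Theorem 2.** For every finite $\Sigma\supseteq\{0,1\}$, the nine-variable constant-free pattern $p$ has the following property. From $e$ one can compute a word $u$ such that $\mathrm{Ext}(u)$ is homeomorphic to $K_e$, by a map that is computable in both directions.

*Proof.* Take $u=0T^+\tau$. An infinite extension of $u$ has the form $0T^+\gamma$, where $\gamma$ begins with $\tau$.

If $\gamma$ is not a history, Lemma 3 gives a nonerasing instance of $B$ in $\gamma$. The record of its entry occurs in $T^+$. Together they give a nonerasing instance of $p$ with $P=1$ and $Q=0$.

If $\gamma$ is a history, Lemma 6 shows that any nonerasing instance of $p$ in $0T^+\gamma$ has $P=1$ and $Q=0$. By Lemma 4, there is no such instance.

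Thus $\mathrm{Ext}(u)$ consists of the words $0T^+\gamma$ with $\gamma$ an infinite history. A run and its history are computable from each other, so Lemma 1(c) completes the proof. ∎

**Corollary 2.** For this alphabet $\Sigma$ and this fixed pattern $p$:

- (a) It is $\Pi^0_1$-complete to decide whether a given word extends to an infinite word that avoids $p$.
- (b) Some word has exactly one such extension. So the space of infinite words that avoid $p$ has an isolated point.
- (c) Some word has such an extension, but no computable one.

*Proof.* By König's lemma, $\mathrm{Ext}(u)$ is nonempty exactly when $u$ has arbitrarily long finite extensions that avoid $p$. This is a $\Pi^0_1$ condition. Hardness follows from Theorem 2. For (b) and (c), apply Theorem 2 to a one-point set $K_e$ and to a nonempty $K_e$ without computable elements. ∎

## 5 One Equation without Constants

We now remove the constants from (1) by quantifying universally over the values of $0$ and $1$. These values need not be letters, and the equation must hold whenever they are not. The word $\eta$ ensures this. Its middle factor $01$ can be split into three nonempty parts exactly when one of the two values has length greater than one.

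Let $\beta^\circ$ be obtained from
$$Z_1\,H\,Z_2Z_2'Z_2''\,B\,Z_3$$
by replacing $1$ by $P$ and $0$ by $Q$, with $m$ as in Section 4.2. It is a constant-free term with thirteen variables.

**Theorem 3.** Let all variables range over $\{0,1\}^+$. Given a constant-free term $\alpha$ in three variables $X_0,X_1,X$, it is $\Pi^0_1$-complete to decide the validity of
$$\forall X_0,X_1,X\ \exists P,Q,Z_1,Z_2,Z_2',Z_2'',Z_3,C_0,C_1,C_2,C_3,W,Y\quad\alpha=\beta^\circ .$$

*Proof.* Membership in $\Pi^0_1$ follows as in Theorem 1. Given $e$, obtain $\alpha$ from $0\,\eta\,T\,\tau\,X\,0^6$ by replacing $0$ by $X_0$ and $1$ by $X_1$. We show that the sentence is valid exactly when $A_e=\emptyset$.

Suppose that $A_e=\emptyset$, and fix values of $X_0,X_1,X$. There are three cases.

- *$|X_0X_1|\ge3$.* Put $Q=X_0$ and $P=X_1$. The image of $\eta$ is an instance of the part of $\beta^\circ$ between $Z_1$ and $Z_3$, with $Z_2Z_2'Z_2''=X_0X_1$. Let $Z_1$ and $Z_3$ be the rest of the word.
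- *$X_0$ and $X_1$ are the same letter.* The value of $\alpha$ begins with $|0\eta|>|\beta^\circ|$ copies of that letter. Assign that letter to every existential variable except $Z_3$, and let $Z_3$ be the rest of the word.
- *$X_0$ and $X_1$ are different letters.* By symmetry we may assume that $X_0=0$ and $X_1=1$. Put $Q=0$ and $P=1$, and argue as in Theorem 1. By Lemma 3(a), the gap between $H$ and $B$ has at least three letters.

Suppose that $A_e\ne\emptyset$. Take $X_0=0$ and $X_1=1$, and choose $X$ so that $\gamma=\tau X0^6$ is a finite history. Assume that $0\eta T\gamma$ is a nonerasing instance of $\beta^\circ$. By Lemma 6, $P=1$ and $Q=0$. The factor $\sigma0$ of $B$ is either the unique occurrence of $\sigma0$ in $\eta$ or, by Lemma 2(a), an occurrence in $\gamma$.

In the first case, it is preceded by only four copies of $S$, so $H$ must end with the fourth. Only the three letters $010$ lie between that copy and $\sigma0$. They cannot form the product $Z_2Z_2'Z_2''W$ of four nonempty words.

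In the second case, $C_0$ occurs in $\gamma$, so it does not contain $1111$. Therefore $H$ does not begin with the copy of $L$ in $\eta$, and it begins in $T$. The correct word $0T\gamma$ then contains an instance of $HZB$, contrary to Lemma 4. ∎

In other words, over the binary alphabet, inclusion of constant-free nonerasing pattern languages is undecidable with three variables on the left and thirteen on the right.

## 6 Related Work

Quine [20] proved that the first-order theory of concatenation is undecidable, and Makanin [17] gave an algorithm for satisfiability of word equations. Marchenkov [19] and Durnev [7] proved undecidability for positive ∀∃ sentences. Durnev needs only three existential variables, but he allows Boolean structure and does not bound occurrences. Ganesh et al. [11] state the bound of two occurrences for AND-OR combinations. Day et al. [6] obtain undecidability for a single equation, without a bound on occurrences. Theorem 1 imposes both restrictions at once and fixes everything except one constant word. The other question raised in [11], on word equations with length constraints, has recently received a negative answer [10, 18]. Our proofs are independent of that work.

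Theorems 1 and 3 are closest to work on pattern languages. Jiang, Salomaa, Salomaa and Yu [12] proved that inclusion is undecidable, and Freydenberger and Reidenbach [9] proved this for each fixed alphabet with at least two letters. Bremer and Freydenberger [2] bounded the number of variables, with two or three on the left and more than 2,500 on the right. Saarela [21] proved undecidability for constant-free nonerasing patterns. Theorem 3 adds a small bound on the number of variables in the binary case. If union and iteration are available, then one back-referenced variable is already enough for undecidability [8].

The strategy of matching every word except the correct histories comes from these papers and from [7, 11]. The use of variables in place of constants appears in [21]. The new ingredients here are the table of errors, which moves the case analysis out of the pattern, and the single error shape $B$.

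Avoidability of a pattern over *some* finite alphabet is decidable [1, 23]. Questions about a fixed alphabet are collected by Currie [3]. For integer powers, Currie [4] and Currie and Shelton [5] showed that extendability is decidable and that the space of infinite avoiding words has no isolated points. Corollary 2 shows that both properties fail for general constant-free patterns. For background on avoidance, see [15].

Theorem 2 needs the prescribed prefix $u$. It does not settle whether avoidability of a given pattern over a fixed alphabet is decidable. We also do not know the least number of variables for which any of the three theorems holds.
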